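# Kite Inclusion Functions of Higher Order and Their Optimal Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kite of Vinkó, Lagouanelle and Csendes bounds a univariate function $f$ from three function values and an enclosure of $f'$. Its best center makes two partial lower bounds equal. We extend this theorem to a strict enclosure of a derivative of any order $k$, with $m$ centers and at least $k$ Hermite data. Unless the best bound is exact, the $m+1$ partial bounds can be made equal. Such balanced centers are globally optimal if there is one center, if all centers have even multiplicity, or if there are exactly $k$ data. In the inexact case the optimum is unique for $k$ data, and also for the tangent kite, which uses values at the endpoints and values and slopes at the centers. For the optimal tangent kite we prove isotonicity and an asymptotically sharp error bound. A counterexample with $k=2$ and three simple centers shows that balanced centers need not be optimal in general.

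**Keywords:** inclusion function, interval global optimization, kite, optimal center, perfect spline.

## 1. Introduction

To solve the problem

$$\min_{x\in X} f(x)$$

with a guarantee, a branch-and-bound method needs lower bounds for $f$ on subintervals $Y=[a,b]$ of $X\subset\mathbb R$. The kite [15] computes such a bound from $f(a)$, $f(c)$, $f(b)$ and an enclosure of $f'$. It is the smaller of two numbers, $y_R(c)$ for $[a,c]$ and $y_T(c)$ for $[c,b]$. Theorem 1 of [15] states that exactly one center makes these numbers equal, and that this center gives the best bound.

Lagouanelle and Soubry [11] extended this to several centers. Best saw-tooth covers in Lipschitz optimization [6] are closely related, and Vinkó and Ratz [16] applied the kite componentwise in several variables. These results use first order bounds. Higher order enclosures are also known, including second order support functions [13] and interpolation forms [2, 17]. We know of no counterpart of the optimal center theorem for them.

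This paper gives one, in Theorem 1, under conditions on the multiplicities of the centers. Two difficulties appear beyond the first order. The bound between two neighboring centers may depend on all the centers, so the monotonicity argument of [15] no longer suffices. Moreover, the unrestricted statement is false (Proposition 4).

Throughout, $k\ge1$, $f\in C^k(Y)$, $w=b-a>0$, $f^*=\min_Y f$, and

$$L<f^{(k)}(x)<U\qquad(x\in Y).\tag{1}$$

Any enclosure becomes strict after an arbitrarily small widening. Without strictness the maximizer need not be unique, even for $k=1$ [15].

Let $W$ be the set of $g\in C^{k-1}(Y)$ such that $g^{(k-1)}$ is absolutely continuous and $L\le g^{(k)}\le U$ almost everywhere. We call $g$ *strict* if $L+\eta\le g^{(k)}\le U-\eta$ for some $\eta>0$. For $g\in W$ and $0<\varepsilon<1$, the function $g_\varepsilon=f+(1-\varepsilon)(g-f)$ is strict.

A *list* $Z$ is a finite multiset of points of $Y$, called nodes. We write $Z+u$ and $Z-u$ for adding and removing one node. We put $\omega_Z(x)=\prod_{z\in Z}(x-z)$ and $\sigma_Z=\operatorname{sign}\omega_Z$. The divided difference of $\phi$ on $Z$ is $\phi[Z]$.

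*Definition 1.* Let $Z$ have $N\ge k$ nodes. The set $W_Z$ consists of those $g\in W$ for which $g^{(r)}(z)=f^{(r)}(z)$ whenever $z$ has multiplicity $\nu$ in $Z$ and $0\le r<\min\{\nu,k\}$. The *lower envelope* of these data is

$$\ell_Z(x)=\min_{g\in W_Z}g(x).$$

## 2. Envelopes and interpolation forms

### 2.1. Perfect spline envelopes

The facts in this subsection are classical in substance. Define the nonnegative error functions

$$e_Z^\pm(x)=\max_{g\in W_Z}\ \pm\sigma_Z(x)\,(g-f)(x).$$

Then

$$\ell_Z=f-e_Z^+\ \text{ where }\omega_Z\le0,\qquad \ell_Z=f-e_Z^-\ \text{ where }\omega_Z\ge0.\tag{2}$$

Replacing $f$ and $[L,U]$ by $-f$ and $[-U,-L]$ interchanges $e^+$ and $e^-$. A statement about one sign at a time therefore needs a proof only for $e^+$.

Let $\mathcal P_n$ be the set of $S\in W$ for which there are knots $a=\xi_0\le\xi_1\le\dots\le\xi_{n+1}=b$ such that, on $(\xi_p,\xi_{p+1})$, we have $S^{(k)}=U$ if $n-p$ is even and $S^{(k)}=L$ if $n-p$ is odd. This set is closed in $C^{k-1}(Y)$.

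**LEMMA 1** (Micchelli and Miranker [12], Gaffney and Powell [5]). *If $Z$ consists of $N\ge k$ distinct nodes, then $W_Z\cap\mathcal P_{N-k}\neq\emptyset$.*

This is usually stated for $L=-U$. Subtracting $(L+U)x^k/(2\,k!)$ reduces our setting to that case.

**LEMMA 2.** *Let $S\in\mathcal P_{N-k}$ and $g\in W$.*

1. *There are no points $z_0<\dots<z_N$ in $Y$ with $(-1)^{N-p}(g-S)(z_p)>0$ for all $p$.*
2. *Let $g$ be strict, let $g=S$ on a list $R$ of $N-r$ distinct nodes, and put $q=(g-S)/\omega_R$. There are no points $t_0<\dots<t_r$ in $Y\setminus R$ with $(-1)^{r-p}q(t_p)\ge0$ for all $p$.*

*Proof.* 1. Suppose such points exist, and put $n=N-k$. Apply the mean value theorem $k$ times, the last time in integral form. This gives points $s_0<\dots<s_n$ in $(a,b)$, none of them a knot, with $g^{(k)}(s_p)\in[L,U]$ and $(-1)^{n-p}(g-S)^{(k)}(s_p)>0$. Hence $s_p\notin(\xi_p,\xi_{p+1})$. It follows that $s_n<\xi_n$, then $s_{n-1}<\xi_{n-1}$, and finally $s_0<a$, a contradiction.

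2. Merging $R$ with the $t_p$ gives $N+1$ points at which the inequalities of part 1 hold weakly. Adding a small polynomial to $g$ makes them strict and keeps $g$ in $W$. □

**LEMMA 3.** *Let $N\ge k$.*

1. *The functions $e_Z^\pm(x)$ and $\ell_Z(x)$ are continuous in $(Z,x)\in Y^N\times Y$. Strict $C^k$ functions are dense in $W_Z$ in the $C^{k-1}$ norm.*
2. *For each $Z$ there is $S_Z\in W_Z\cap\mathcal P_{N-k}$ with $S_Z-f=\sigma_Ze_Z^+$. If the nodes are distinct, it is the only element of $W_Z\cap\mathcal P_{N-k}$.*

*Proof.* 1. For $g\in W_Z$, the function $g-f$ has at least $k$ zeros counted with multiplicity. Rolle's theorem gives

$$|(g-f)^{(r)}|\le(U-L)w^{k-r}\qquad(0\le r\le k).$$

So if $Z_j\to Z$ and $g_j\in W_{Z_j}$, a subsequence converges in $C^{k-1}$. Its limit lies in $W_Z$, again by Rolle's theorem. In particular, the extrema defining $\ell_Z$ and $e_Z^\pm$ are attained.

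Conversely, let $g\in W_Z$ and $h=g_\varepsilon-f$. By mollifying and cutting off, approximate $h^{(k)}$ in $L^1$ by smooth functions that vanish near $Z$. Integration gives smooth functions $\tilde h$ tending to $h$ in $C^{k-1}$, with $f+\tilde h$ strict by a fixed margin.

The Hermite data of $\tilde h$ on $Z$, taken with full multiplicities, tend to zero. Thus its interpolation polynomial of degree less than $N$ on $Z$ is small. For large $j$, so is its interpolation polynomial on $Z_j$. Subtracting the latter from $f+\tilde h$ gives a strict $C^k$ element of $W_{Z_j}$ close to $g_\varepsilon$.

These two facts prove density and the continuity of $\min_{W_Z}g(x)$ and $\max_{W_Z}g(x)$. Both equal $f(x)$ wherever $\sigma_Z(x)$ is discontinuous, so $e_Z^\pm(x)$ is continuous too.

2. For distinct nodes take any $S$ given by Lemma 1. For $g\in W_Z$, Lemma 2 with $r=0$ gives $\sigma_Z(g_\varepsilon-S)<0$ outside $Z$. Letting $\varepsilon\to0$ shows that $S-f=\sigma_Ze_Z^+$. The general case follows by taking a limit. □

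### 2.2. Polynomial forms

If $N=k$, then $S_Z$ is a polynomial. In this case $\ell_Z$ is the Hermite interpolant plus the pointwise lower bound of its remainder $\omega_Z(x)[L,U]/k!$. Inclusion functions based on this splitting go back to Cornelius and Lohner [2].

Put $\phi_+=Ux^k/k!-f$ and $\phi_-=f-Lx^k/k!$. Newton's interpolation formula gives

$$e_Z^\pm(x)=|\omega_Z(x)|\,\phi_\pm[Z+x]\qquad(N=k).\tag{3}$$

By (1), all divided differences of order $k$ of $\phi_\pm$ are positive.

Some special node problems of this kind have been solved in approximation theory. If $N=k$ and $f^{(k)}\equiv(L+U)/2$, then (3) is a constant multiple of $|\omega_Z|$. This leads to the weighted Bojanov–Chebyshev problem of Farkas, Nagy and Révész [3]. If $f$ is constant and $L=-U$, one meets perfect splines of least deviation, studied by Tikhomirov [14], Karlin [7] and Bojanov [1]; see [10] for a weighted version. In both special cases $e^+=e^-$. For general $f$ the two error functions differ, and (2) may use both.

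## 3. The kite inclusion function of order $k$

### 3.1. Simultaneous usage of all data

Fix $m\ge1$ and positive integers $\nu_0,\dots,\nu_{m+1}$ with sum $N\ge k$. A *center vector* $c=(c_1,\dots,c_m)$ satisfies

$$a=c_0\le c_1\le\dots\le c_{m+1}=b.$$

It is *nondegenerate* if all these inequalities are strict. Let $Z(c)$ contain $\nu_j$ copies of $c_j$ for each $j$, and write $\ell_c=\ell_{Z(c)}$.

*Definition 2.* For $0\le i\le m$ put

$$I_i(c)=[c_i,c_{i+1}],\qquad y_i(c)=\min_{I_i(c)}\ell_c .$$

The lower bound of the *kite of order $k$* is $K(c)=\min_i y_i(c)$. We put $K^*=\max_cK(c)$, which exists by Lemma 3. The vector $c$ is *optimal* if $K(c)=K^*$, and *balanced* if $y_0(c)=\dots=y_m(c)$. The *tangent kite* has the multiplicities $(1,2,\dots,2,1)$.

Upper bounds are obtained by applying the construction to $-f$.

For $k=1$ the multiplicities play no role, so every first order kite is a tangent kite. If also $L<0<U$, then $y_i$ is the linear boundary value form

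$$y_i(c)=\frac{U\,(f(c_i)-Lc_i)-L\,(f(c_{i+1})-Uc_{i+1})}{U-L}.\tag{4}$$

For $m=1$ these are the numbers $y_R$ and $y_T$ of [15].

**PROPOSITION 1.** *We have $K(c)\le f^*$. No larger number is a lower bound for all $C^k$ functions that satisfy (1) and share the data of $f$ on $Z(c)$.*

*Proof.* We have $f\in W_{Z(c)}$ and $K(c)=\min_{g\in W_{Z(c)}}\min_Yg$. Now use the density in Lemma 3. □

Thus the kite is at least as good as any combination of Taylor and interpolation forms built from the same data. It also prunes: no global minimizer lies where $\ell_c$ exceeds a known upper bound for the global minimum.

### 3.2. Moving the centers

Moving a node toward a point does not increase the error there.

**LEMMA 4.** *Let $R$ have $N-1$ nodes, and let $u$ lie in the closed interval between $x$ and $u'$. Then $e^\pm_{R+u}(x)\le e^\pm_{R+u'}(x)$. The inequality is strict if $N=k$, $u\ne u'$ and $x\notin R$.*

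*Proof.* Suppose the inequality fails for $e^+$. Then $u\ne x$ and $u\neq u'$. By continuity we may assume that $x,u,u'$ and the nodes of $R$ are all distinct.

Take $S=S_{R+u'}$ and $g=(S_{R+u})_\varepsilon$ with $\varepsilon$ small. The quotient $q=(g-S)/\omega_R$ satisfies

$$|\omega_R(t)|\,q(t)=(1-\varepsilon)\operatorname{sign}(t-u)\,e^+_{R+u}(t)-\operatorname{sign}(t-u')\,e^+_{R+u'}(t).$$

If $x<u<u'$, then $q(x)<0\le q(u')$. If $u'<u<x$, then $q(u')\le0<q(x)$. Both contradict Lemma 2 with $r=1$.

For $N=k$, formula (3) gives $e^\pm_{R+u}(x)=|\omega_R(x)|\,|\psi(x)-\psi(u)|$, where $\psi(x)=\phi_\pm[R+x]$ is strictly increasing. This proves strictness. □

Next we spread two nodes apart. This device comes from the sum of translates method of Fenton [4]; see [3, Lemma 3.1]. Our error functions have no such additive structure, so a different proof is needed.

**LEMMA 5.** *Let $R$ have $N-2$ nodes, including $a$ and $b$, and let $a<\alpha<u\le v<\beta<b$. Let $e$ be either $e^+$ or $e^-$. There are $s\in[\alpha,u]$ and $t\in[v,\beta]$, with $s=\alpha$ or $t=\beta$, such that*

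$$e_{R+s+t}\le e_{R+u+v}\quad\text{on }Y\setminus(\alpha,\beta).\tag{5}$$

*If $N=k$, one pair $(s,t)$ works for both signs and makes (5) strict outside $[\alpha,\beta]\cup R$.*

*Proof.* The permitted pairs $(s,t)$ form a connected path $\Gamma$. Let $A$ and $B$ be the subsets of $\Gamma$ for which (5) holds on $[a,\alpha]$ and on $[\beta,b]$, respectively. Both are closed. By Lemma 4, $(\alpha,v)\in A$ and $(u,\beta)\in B$. It suffices to show that $A\cup B=\Gamma$, since then $A\cap B\ne\emptyset$.

If $(s,t)\notin A\cup B$, then $e_{R+s+t}>e_{R+u+v}$ at some $x<s$ and at some $x'>t$. After a small perturbation,

$$x<s<u<v<t<x',$$

and $R$ consists of distinct nodes different from these six points. For $e=e^+$, take $S=S_{R+u+v}$ and $g=(S_{R+s+t})_\varepsilon$ with $\varepsilon$ small. Then $q=(g-S)/\omega_R$ satisfies $q(x)>0$, $q(u)\le0$ and $q(x')>0$. This contradicts Lemma 2 with $r=2$.

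Now let $N=k$. Starting at $(s,t)=(u,v)$, follow the flow

$$\dot s=-(s-a)(b-s),\qquad \dot t=(t-a)(b-t)$$

until $s=\alpha$ or $t=\beta$. This takes a finite positive time, and the flow does not depend on the sign.

Let $\phi$ be $\phi_+$ or $\phi_-$, and put $\psi(x)=\phi[R+x]$, which is a $C^2$ function. Let $\chi$ be the affine function interpolating $\psi$ at $s$ and $t$. By (3),

$$e_{R+s+t}(x)=|\omega_R(x)|\,(\psi(x)-\chi(x))\qquad(x\notin(s,t)).$$

It is therefore enough to show that $\dot\chi>0$ on $Y$ whenever $s<t$.

Put $Z=R+s+t$ and $\gamma(x)=\phi[Z+x]$. Then $\partial_s\chi(x)=(x-t)\gamma(s)$ and $\partial_t\chi(x)=(x-s)\gamma(t)$. Hence

$$\begin{aligned}
\dot\chi(a)&=(s-a)(t-a)\,\big[(t-b)\gamma(t)-(s-b)\gamma(s)\big],\\
\dot\chi(b)&=(b-s)(b-t)\,\big[(t-a)\gamma(t)-(s-a)\gamma(s)\big].
\end{aligned}$$

For $z\in\{a,b\}$, the function

$$(x-z)\gamma(x)=\phi[Z-z+x]-\phi[Z]$$

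is strictly increasing in $x$, because its difference quotients are divided differences of order $k$ of $\phi$. So $\dot\chi$ is positive at $a$ and at $b$. Being affine, it is positive on $Y$. □

*Definition 3.* The multiplicities are *admissible* if at least one of the following holds:

- **(a)** $m=1$, or $m=2$ and $\nu_1+\nu_2$ is even;
- **(b)** each of $\nu_1,\dots,\nu_m$ is even or at least $k$;
- **(c)** $N=k$.

The following comparison is an analogue of the intertwining property in [3].

**PROPOSITION 2.** *Let the multiplicities be admissible, let $c$ be nondegenerate, and let $c'\ne c$. Then there is an index $i$ such that*

$$I_i(c)\subseteq I_i(c')\qquad\text{and}\qquad \ell_{c'}\le\ell_c\ \text{ on }I_i(c).$$

*If $N=k$, the inequality is strict in the interior of $I_i(c)$.*

*Proof.* We first prove a claim about lists. Let $a=s_0<s_1\le\dots\le s_r<s_{r+1}=b$, and let $t_1,\dots,t_r\in Y$ satisfy $t_j\ne s_j$. Let $R$ have $N-r$ nodes, including $a$ and $b$. Call the index $j$ *left* if $t_j<s_j$ and *right* if $t_j>s_j$. Declare $0$ left and $r+1$ right. Assume that

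$$t_j\le t_l\quad\text{whenever } j<l,\ j\text{ is right and } l\text{ is left}.\tag{6}$$

*Claim.* For $e=e^+$ or $e=e^-$, there is a left index $j$ such that $j+1$ is right and

$$e_{R+s_1+\dots+s_r}\le e_{R+t_1+\dots+t_r}\quad\text{on }[s_j,s_{j+1}].\tag{7}$$

If $N=k$, one index works for both signs.

We use induction on $r$. Suppose first that no right index is immediately followed by a left one, as happens for $r=0$. Then, for some $j$, the indices $0,\dots,j$ are left and all others are right. Replacing each $t_l$ by $s_l$ moves a node toward $[s_j,s_{j+1}]$. Lemma 4 gives (7) for both signs.

Otherwise let $l$ be right and $l+1$ left. By (6),

$$s_l<t_l\le t_{l+1}<s_{l+1}.$$

Spread $t_l$ and $t_{l+1}$ by Lemma 5, with $\alpha=s_l$ and $\beta=s_{l+1}$. At least one of them reaches its target. Transfer each node that does so to $R$, and delete its index. The surviving indices keep their types. Condition (6) persists, since $t_l$ has not increased and $t_{l+1}$ has not decreased.

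The induction hypothesis gives a surviving left index $j$ whose next surviving index is right. We have $j\ne l$, since $l$ is right. In the original numbering, $j+1$ is right: either it survived, or it was deleted and hence equals $l$. The interval $[s_j,s_{j+1}]$ lies in the interval supplied by the induction hypothesis, and it does not meet $(s_l,s_{l+1})$. Combining that hypothesis with (5) proves (7). For $N=k$, every move works for both signs. This proves the claim.

Now let the $s_j$ be the centers $c_i$ with $c_i\ne c_i'$, each repeated $\nu_i$ times. Let the $t_j$ be the corresponding $c_i'$, and let $R$ contain the remaining nodes. The $t_j$ are sorted, so (6) holds.

Copies of one center have the same type, so the index given by the claim satisfies $s_j<s_{j+1}$. The centers $c_i$ strictly between these two points have $c_i=c_i'$. Any $I_i(c)\subseteq[s_j,s_{j+1}]$ is therefore contained in $I_i(c')$. In its interior, $\omega_{Z(c)}$ and $\omega_{Z(c')}$ have the same sign.

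It remains to obtain (7) for the sign that (2) requires on this interval.

In case (c), (7) holds for both signs. The first move is already strict in the interior of $I_i(c)$, since this interior contains no node of $Z(c')$.

In case (b), we may assume from the start that all interior multiplicities are even, because raising a multiplicity that is at least $k$ does not change $W_{Z(c)}$. Then (2) requires the same sign on every $I_i(c)$.

In case (a), either only Lemma 4 is used, and both signs are covered, or $m=2$ and $c_1<c_1'\le c_2'<c_2$. In the latter situation the claim selects $I_0(c)$ or $I_2(c)$. These require the same sign, since $\nu_1+\nu_2$ is even. □

### 3.3. Optimal centers of the kite

**THEOREM 1.** *Let $k,m\ge1$ and $N\ge k$, and assume (1).*

1. *If $K^*<f^*$, then a balanced center vector exists, and every balanced vector is nondegenerate.*
2. *If the multiplicities are admissible, then every center vector $c$ satisfies*
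$$\min_i y_i(c)\le K^*\le\max_i y_i(c).\tag{8}$$
*In particular, every balanced vector is optimal.*
3. *Suppose that $K^*<f^*$, and that either $N=k$ or the kite is a tangent kite. Then there is exactly one optimal vector, and it is the only balanced vector.*

*Proof.* 1. The center vectors form a simplex with barycentric coordinates $(c_{i+1}-c_i)/w$. The closed sets $A_i=\{c:y_i(c)=K(c)\}$ cover it. If $c_i=c_{i+1}$, then

$$y_i(c)=f(c_i)\ge f^*>K(c).$$

So $A_i$ misses the facet $c_i=c_{i+1}$. By the Knaster–Kuratowski–Mazurkiewicz lemma [8], a closed cover of a simplex whose $i$th member misses the $i$th facet has a common point. The common points are exactly the balanced vectors, and they lie on no facet.

2. Only the upper bound needs proof. If $c$ is degenerate, then $\max_iy_i(c)\ge f^*\ge K^*$. Otherwise let $c'$ be optimal; we may assume $c'\ne c$. Proposition 2 gives an index $i$ with $K^*\le y_i(c')\le y_i(c)$.

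3. Let $c$ be balanced. It is optimal by part 2, so it suffices to show that no other vector is optimal. Since $\ell_c=f$ at the nodes and $K^*<f^*$, each $I_i(c)$ has an interior point $\tau_i$ with $\ell_c(\tau_i)=K^*$. For $N=k$, the strict inequality in Proposition 2 finishes the proof.

Now consider a tangent kite with $n=N-k\ge1$, where $N=2m+2$. Here $\omega_{Z(c)}\le0$ on $Y$, so $S=\ell_c$ belongs to $\mathcal P_n$ by (2) and Lemma 3. Put $z_{2j}=c_j$ and $z_{2i+1}=\tau_i$. Then $z_0<\dots<z_N$ and

$$S(z_p)=f(z_p)\ \ (p\text{ even}),\qquad S(z_p)=K^*\ \ (p\text{ odd}).\tag{9}$$

The function $S-(f^*+K^*)/2$ alternates strictly in sign at $N+1\ge k+2$ points. So $S^{(k)}$ takes both signs, and

$$L<0<U.\tag{10}$$

If $k=1$, then (4) is strictly increasing in $c_i$ and strictly decreasing in $c_{i+1}$. For every $c'\ne c$, some $I_i(c)$ is properly contained in $I_i(c')$. Hence $K(c')<K(c)$.

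For $k\ge2$ we proceed in three steps.

*(i) Location of the knots.* Let $h$ be $S-f$ or $S-K^*$. In the first case $h$ has the zeros $a,c_1,c_1,\dots,c_m,c_m,b$. In the second it has the zeros $\tau_0,\tau_0,\dots,\tau_m,\tau_m$. Write either sequence as $\zeta_1\le\dots\le\zeta_N$.

By Rolle's theorem, $h^{(k-1)}$ has zeros $\eta_1<\dots<\eta_{n+1}$ with $\zeta_p\le\eta_p\le\zeta_{p+k-1}$. By (1) and (10), $h^{(k)}$ has a constant nonzero sign between consecutive knots of $S$. Thus each $(\eta_p,\eta_{p+1})$ contains a knot. The $n$ knots are therefore distinct, and $\zeta_p<\xi_p<\zeta_{p+k}$.

For each $p$, one of the two sequences has $\zeta_p=z_p$ and the other has $\zeta_p=z_{p-1}$. Consequently

$$z_p<\xi_p<z_{p+k-1}\qquad(1\le p\le n).\tag{11}$$

*(ii) A common extremal problem.* Let $c'$ be optimal, and put $T=\ell_{c'}\in\mathcal P_n$. Since $K^*\le T\le f$, (9) gives

$$(-1)^p(S-T)(z_p)\ge0\qquad(0\le p\le N).\tag{12}$$

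By Lemma 2, the convex set of vectors $\big((-1)^p(g-T)(z_p)\big)_{p=0}^N$ with $g\in W$ misses the open positive orthant. Separation gives a nonzero functional

$$\Lambda(g)=\sum_p\lambda_pg(z_p),\qquad(-1)^p\lambda_p\ge0,$$

whose maximum over $W$ is attained at $T$. By (12), it is also attained at $S$.

Since $\Lambda$ is bounded above on $W$, it vanishes on polynomials of degree less than $k$. Taylor's formula gives

$$\Lambda(g)=\int_a^bB\,g^{(k)},\qquad B(x)=\sum_p\lambda_p\frac{(z_p-x)_+^{k-1}}{(k-1)!}.$$

The spline $B\in C^{k-2}(\mathbb R)$ vanishes outside $Y$ and is not identically zero. Almost everywhere, both $S^{(k)}$ and $T^{(k)}$ equal $U$ where $B>0$ and $L$ where $B<0$.

*(iii) The support of $B$.* Let $[z_i,z_l]$ be a maximal union of consecutive intervals $[z_p,z_{p+1}]$ on none of which $B$ vanishes identically. Let $\rho$ be the number of knots of $S$ in $(z_i,z_l)$.

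By (ii), $B$ changes sign at each of these knots. Also $B,\dots,B^{(k-2)}$ vanish at $z_i$ and $z_l$. Repeated use of the mean value theorem shows that $B^{(k-1)}$ takes nonzero values of alternating sign at $\rho+k$ points of $(z_i,z_l)$. It is a step function with $l-i$ steps there, so

$$\rho\le l-i-k.$$

By (11), however, $\xi_p\in(z_i,z_l)$ whenever

$$\max\{i,1\}\le p\le\min\{l-k+1,N-k\}.$$

This gives $\rho\ge l-i-k+1$ unless $i=0$ and $l=N$. Hence $B\ne0$ almost everywhere on $Y$, and $S-T$ is a polynomial of degree less than $k$.

The divided difference of $S-T$ on $z_0,\dots,z_k$ is zero. By (12) its terms all have the same sign, so each vanishes. Therefore $S=T$.

Finally, $T<f$ outside $Z(c')$, because (1) allows a small smooth bump to be subtracted from $f$ near any such point. Since $T(c_j)=f(c_j)$, the $m$ distinct interior points $c_j$ are all centers of $c'$. Thus $c'=c$. □

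For strict enclosures, the case $k=m=1$ recovers Theorem 1 of [15], and the case $k=1$ is the setting of [11].

As in [15], the optimal centers depend on $f$, but every center vector gives a valid bound. For admissible multiplicities, (8) provides a stopping test: no relocation of the centers can gain more than $\max_iy_i(c)-\min_iy_i(c)$.

### 3.4. Properties of the tangent kite

In this subsection the kite is a tangent kite, so $N=2m+2\ge k$. Its optimal value has a dual description, similar to the bound of de la Vallée Poussin in uniform approximation.

**PROPOSITION 3.** *Let $g\in W$, and let $z_0<\dots<z_N$ be points of $Y$ with $g(z_p)\ge f(z_p)$ for all even $p$. Then*

$$K^*\le\max_{p\ \mathrm{odd}}g(z_p).$$

*If $K^*<f^*$, equality holds for some choice of $g$ and the $z_p$.*

*Proof.* Suppose that $K(c)>\max_{p\text{ odd}}g(z_p)$. For a small constant $\delta>0$, the functions $g+\delta\in W$ and $\ell_c\in\mathcal P_{N-k}$ then contradict part 1 of Lemma 2. If $K^*<f^*$, the envelope of a balanced vector satisfies (9) and gives equality. □

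Let

$$C_k=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}\le\frac\pi2$$

be the Favard constant. The Euler spline $E_\delta$ is the periodic $k$-fold integral, with mean zero, of $M\operatorname{sign}\sin(\pi x/\delta)$. It takes its extreme values $\pm C_kM(\delta/\pi)^k$ alternately, at points a distance $\delta$ apart [9].

**THEOREM 2.** *Under (1), the optimal tangent kite has the following properties.*

1. *(Isotonicity.) Let $Y'\subseteq Y$, and let $[L',U']\subseteq[L,U]$ strictly enclose $f^{(k)}$ on $Y'$. Then the optimal bound on $Y'$, with the same $k$ and $m$, is at least $K^*$.*
2. *(Exactness.) If $2m+2>k$ and $0\notin(L,U)$, then $K^*=f^*$.*
3. *(Worst case.) For fixed $Y$ and $L<0<U$, the largest value of $f^*-K^*$ is attained by constant functions.*
4. *(Error bound.) With $M=\max\{|L|,|U|\}$,*
$$f^*-K^*\le2C_kM\left(\frac{w}{\pi(2m+3-k)}\right)^k.\tag{13}$$
*For constant $f$ and $L=-U$, the error is at least $2C_kM\big(w/(\pi(2m+2))\big)^k$. Thus (13) is sharp for $k=1$, and asymptotically sharp as $m\to\infty$ for every fixed $k$.*

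*Proof.* 1. The assertion is clear if the bound on $Y'$ is exact. Otherwise take a function and points that give equality in Proposition 3 on $Y'$. Extend the function to an element of $W$, and apply Proposition 3 on $Y$.

2. Under $N>k$ and $K^*<f^*$ we proved (10).

3. We may assume $K^*<f^*$. Take $S$ and the $z_p$ as in (9). Apply Proposition 3 to the objective function $0$, with $g=S-f^*$. It shows that the optimal bound for the zero function is at most $K^*-f^*$.

4. Again assume $K^*<f^*$, and put $\delta=w/(N-k+1)$. One of the two functions $E(x)=\pm E_\delta(x-a)$ belongs to $\mathcal P_{N-k}$ for the enclosure $[-M,M]$. If $(f^*-K^*)/2>\|E\|_\infty$, then $g=S-(f^*+K^*)/2$ and $E$ contradict part 1 of Lemma 2 for that enclosure. This proves (13).

For the lower estimate let $f=0$, $\delta=w/N$ and $z_p=a+p\delta$. Translate $E_\delta$ so that it has a maximum at $a$, and subtract $\|E_\delta\|_\infty$. The resulting function equals $0$ at the even points and $-2\|E_\delta\|_\infty$ at the odd points. Proposition 3 gives the assertion. □

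If $2m+2>k$, part 2 allows $M$ to be replaced by $U-L$ in (13). For derivative enclosures with $U-L=O(w)$, the error is then $O(w^{k+1}m^{-k})$ for fixed $k$. For $k=1$ this is the quadratic convergence of [15]. Higher convergence orders in $w$ were already obtained by the forms of [2]; (13) adds the asymptotically best constant for optimal centers.

### 3.5. A balanced kite that is not optimal

Suppose only function values are used. Theorem 1 shows that balanced vectors are optimal if $k=1$, if $m\le2$, or if $m+2=k$. This fails in the smallest remaining case.

**PROPOSITION 4.** *Let $k=2$, $m=3$, all $\nu_j=1$, $Y=[-26,26]$ and $[L,U]=[-2,2]$. There is a function $f$ satisfying (1) for which $c=(-9,0,9)$ is balanced but is not a local maximizer of $K$.*

*Proof.* Define

$$T(x)=\begin{cases}(x+18)^2,&-26\le x\le-13,\\ 50-(x+8)^2,&-13\le x\le-3,\\ (x-2)^2,&-3\le x\le10,\\ 128-(x-18)^2,&10\le x\le26,\end{cases}$$

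and $\tilde T(x)=T(-x)$. Both functions lie in $W$ and take the values $64,49,4,49,64$ at the five nodes.

Let $f$ satisfy (1) and take the same values. Lemma 3, applied to $f$ and $-f$, shows that $\ell_c=T$ on $I_0\cup I_2$ and $\ell_c=\tilde T$ on $I_1\cup I_3$. All four numbers $y_i$ equal $0$, so $c$ is balanced. The minima are attained only at $-18,-2,2,18$, respectively.

At $-9$ and $9$, the slopes of $T$ are $2$ and $14$, and those of $\tilde T$ are $-14$ and $-2$. Put $d_1=2-f'(-9)$ and $d_3=14-f'(9)$. We first choose $f$ so that

$$|d_1|<1,\qquad d_3>60\,|d_1|.\tag{14}$$

For small $\delta>0$, add to $T$ the function

$$-2(x-9+\delta)_+^2+2(x-9)_+^2+\tfrac29\delta^2x.$$

This changes the second derivative to $-2$ on $(9-\delta,9)$ and preserves the values at $0$ and $9$. Keeping the function fixed on $[0,9]$, restore the value at $-9$ by moving the knot $-3$ by $O(\delta^2)$. Then restore the values at $-26$ and $26$ by slightly moving the knots $-13$ and $10$. The resulting interpolant lies in $W$ and has $d_1=O(\delta^2)$ and $d_3=4\delta+O(\delta^2)$. So it satisfies (14).

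A strict interpolant also exists: take the even function equal to $4+5x^2/9$ on $[0,9]$ and to $49+10(x-9)-\frac{155}{289}(x-9)^2$ on $[9,26]$. Form a convex combination of the two interpolants, giving the strict one a small weight. Smooth it, and restore the five values with a small polynomial. This gives $f\in C^2(Y)$ satisfying (1) and (14).

Now move the centers along $c(\theta)=(-9+8\theta,\,0,\,9-\theta)$. The spline $T$ has five parameters: three knots and an affine part. Its derivatives with respect to them span the continuous piecewise linear functions with breakpoints $-13,-3,10$. Such a function $D$ is determined by its values at the five nodes. If these are $0,p_1,0,p_3,0$, then

$$D(-18)=\tfrac8{117}(15p_1+2p_3),\qquad D(2)=\tfrac29p_3.$$

By the implicit function theorem, $T$ and $\tilde T$ continue to perfect splines interpolating $f$ on $Z(c(\theta))$, with parameters differentiable in $\theta$. By Lemma 3, these splines still form the envelope.

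Differentiating the interpolation conditions at $\theta=0$ gives $(p_1,p_3)=(-8d_1,d_3)$ for $T$, and $(p_1,p_3)=(8(16-d_1),\,d_3-16)$ for $\tilde T$. For $\tilde T$ the formulas for $D$ are reflected, which interchanges $p_1$ and $p_3$. The four minima are unique and nondegenerate, so at $\theta=0$

$$\begin{aligned}
\dot y_0&=\tfrac8{117}(2d_3-120d_1),&\qquad \dot y_1&=\tfrac{16}9(16-d_1),\\
\dot y_2&=\tfrac29d_3,&\qquad \dot y_3&=\tfrac8{117}(16-16d_1+15d_3).
\end{aligned}$$

All four are positive by (14). Hence $K(c(\theta))>K(c)$ for small $\theta>0$. □

## 4. Summary

For strict derivative enclosures and admissible multiplicities, balanced centers give the best kite of any order. This covers any number of centers with even multiplicities, and polynomial interpolation forms with both endpoints as nodes and arbitrary multiplicities. For these polynomial forms and for the tangent kite, the optimal centers are unique unless the bound is exact. The optimal tangent kite is isotone and satisfies the asymptotically sharp estimate (13).

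Proposition 4 shows that some condition on the multiplicities is necessary. We have not classified all patterns for which balanced centers are optimal, and uniqueness is proved only for the two families just named. The cost of computing the centers, and the resulting performance in a branch-and-bound method, remain to be studied.
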